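# Topology-aware Selection of Global Minima by Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies which minimizer decentralized stochastic gradient descent (D-SGD) learns on a non-convex problem. We prove that vanilla D-SGD on a path, or on a grid of any dimension, selects a *global* minimizer of the population risk when its learning rate is a large constant multiple of the spectral gap. More precisely, the long-run excess risk of the consensus model tends to zero as the network grows, even if each worker holds a bounded number of examples. The theorem covers every smooth confining risk with finitely many critical values, under non-degeneracy and reachability conditions on the sampling noise. It needs no injected noise, annealing or isotropy.

Well-connected topologies behave differently. For every such risk and every non-degenerate local minimizer, we construct a learning problem on which all of them select that minimizer. So does a topology with exactly the spectral gap of the grid. Sparse communication thus changes the implicit bias of SGD, and the resulting test error is neither monotone in the spectral gap nor determined by it.

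## 1 Introduction

In D-SGD, each worker takes stochastic gradient steps on its own data and averages its model with those of its neighbors (Lian et al., 2017). Most of the theory treats a sparse graph as an imperfect substitute for a server. Standard non-convex analyses keep the learning rate $\eta$ below a small multiple of the spectral gap $1-\lambda$, so that the workers stay together and imitate centralized SGD (Koloskova et al., 2020; Takezawa et al., 2026).

Zhu et al. (2022) asked how the topology affects generalization, and argued from stability bounds that a larger spectral gap is better. They left open whether decentralization changes the implicit bias of SGD, and whether the change can be an improvement. On a non-convex problem, test error depends on which minimizer is selected, and a bound on the difference between test and training error does not identify it. This leads to the following question.

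> *Can the communication topology make D-SGD select the best minimizer?*

We show that it can. Our contributions are as follows.

- **Grids select global minimizers.** On a grid with $\eta/(1-\lambda)$ a large constant, the long-run excess population risk of the consensus model vanishes as the network grows (Theorem 1). The sampling noise may be anisotropic and may depend on the model.

- **Well-connected topologies follow the noise.** When $\eta/(1-\lambda)$ is small, the sampling noise can make D-SGD select any prescribed non-degenerate local minimizer (Theorem 2). Also, two topologies with equal spectral gaps can select different minimizers from the same data (Corollary 3).

The closest work is by Azizian et al. (2024). They show that centralized SGD concentrates, in the long run, on the minimizers of an energy that depends on both the loss and the noise. These need not minimize the loss. Theorem 1 shows that gossip on a grid removes this dependence on the noise. To our knowledge, it is the first global optimality guarantee for unmodified constant-step D-SGD on a general class of non-convex risks. Like their result, it is asymptotic and concerns exponentially long training.

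## 2 Related Work

**Generalization of D-SGD.** Richards and Rebeschini (2020) and Le Bars et al. (2024) proved stability bounds that do not depend on the graph. Vogels et al. (2023) and Takezawa et al. (2026) refined convergence rates using the whole spectrum, and Versini et al. (2026) analyzed the stationary bias and variance. Zhu et al. (2023) and Wang and Johansson (2026) linked disagreement between workers to flat minima. None of these works establishes global optimality on general non-convex landscapes.

**Global optimization.** D-SGD is known to converge to local minimizers (Swenson et al., 2022). Guarantees of global optimality on general landscapes add isotropic Gaussian noise to the updates (Raginsky et al., 2017; Swenson et al., 2019).

**Origins of the method.** Our two theorems have an analogue in coordination games. There, state-dependent mutations can select any strict equilibrium (Bergin and Lipman, 1996), while local interaction restores robust selection (Lee et al., 2003). We compare escape and return costs as in Freidlin and Wentzell (2012) and Ellison (2000). Noise-induced transitions of a nonlinear heat equation were studied by Faris and Jona-Lasinio (1982). The instability of non-constant equilibria on convex domains is due to Casten and Holland (1978) and Matano (1979), and for systems to Jimbo and Morita (1994) and Lopes (1996). We take the Moreau envelope as a Lyapunov function from Davis and Drusvyatskiy (2019).

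## 3 Preliminaries

**Supervised learning.** A model $w\in\mathbb R^d$ has loss $f(w;z)$ on an example $z\sim\mathcal D$. Its population risk is $F(w)=\mathbb E f(w;z)$.

**Distributed learning.** Worker $k\in\{1,\dots,m\}$ holds examples $z_{k,1},\dots,z_{k,n}$. The whole sample $S$ is i.i.d. from $\mathcal D$. The local empirical risk is $F_k(w)=\frac1n\sum_i f(w;z_{k,i})$.

**D-SGD.** Let $P$ be a symmetric doubly stochastic matrix, and let $\lambda=\|P-\mathbf 1\mathbf 1^\top/m\|$. The update is
$$
w_k^{t+1}=\sum_l P_{kl}w_l^t-\eta\nabla f(w_k^t;Z_{k,t}).\tag{1}
$$
Here $Z_{k,t}$ is uniform on the examples of worker $k$, independently over $k$ and $t$. The consensus model is $\bar w^t=\frac1m\sum_k w_k^t$.

**Grids.** The grid of dimension $q\ge1$ and side $M$ has vertices $\{1,\dots,M\}^q$ and nearest-neighbor edges, without wrap-around. Thus $m=M^q$, and $q=1$ gives the path. We use $P=I-a\Lambda$, where $\Lambda$ is the graph Laplacian and $a\in(0,\frac1{2q})$ is fixed. For large $M$,
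$$
1-\lambda=2a\bigl(1-\cos(\pi/M)\bigr)\sim a\pi^2/M^2 .
$$

## 4 Topology-aware Selection of Minimizers

### 4.1 Global Optimality of D-SGD on Grids

Let $B=\{w:|w|\le R\}$ and $F^*=\min_B F$.

**Assumption 1 (Regularity).** Uniformly in $z$, we have $|f|\le G$ and $|\nabla f|\le G$, the gradient is $L$-Lipschitz, and $\langle w,\nabla f(w;z)\rangle\ge\rho_0>0$ when $|w|=R$. The risk $F$ is $C^\infty$ and has finitely many critical values in $B$.

On grids the iterates stay in $B$, so Theorem 1 needs these bounds only near $B$. Every real-analytic $F$ has finitely many critical values there (Souček and Souček, 1972). Critical points may be degenerate, and the global minimizer need not be unique.

For an integer $n_0\ge2$ and i.i.d. examples $z_i$, define
$$
\vartheta(w,v)=\mathbb E\max_{i\le n_0}\langle v,\nabla f(w;z_i)\rangle,\qquad
U=\{w\in B:\vartheta(w,v)>0\text{ for all unit }v\}.
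$$
At a point of $U$, choosing among $n_0$ examples can move the model in any direction on average.

**Assumption 2 (Sampling noise).**

- (a) The covariance of $\nabla f(w;z)$ is nonsingular for every $w\in B$.
- (b) All critical points of $F$ in $B$ lie in one connected component of $U$.

Some condition like (b) is necessary. If every sample gradient points outward on a sphere around a spurious minimizer, then D-SGD on a grid with a small learning rate never leaves that sphere.

**Theorem 1 (Global optimality).** *Let Assumptions 1 and 2 hold, and fix $q$ and $a$. There are constants $\ell_0$ and $K$ such that the following holds for every $\ell\ge\ell_0$. Run D-SGD on the grid of side $M$ with $\eta=a\ell^2/M^2$, any local sample size $n=n(M)\ge n_0$, and any initial models in $B$. Then*
$$
\lim_{M\to\infty}\ \sup_{t\ge\exp(K\eta^{-1-q/2})}
\mathbb E\Bigl[F(\bar w^t)-F^*+\frac1m\sum_k|w_k^t-\bar w^t|^2\Bigr]=0 .
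$$

Here $\eta/(1-\lambda)\to\ell^2/\pi^2$. The proof is in Appendices B.1 and B.2.

The mechanism is as follows. At this learning rate, the network behaves like a cube of side $\ell$. To leave a spurious minimizer, it suffices that the workers in one corner reach a better one. The cost of this event, measured by the rescaled logarithm of its probability, does not grow with $\ell$. A cube has no stable state in which the workers disagree, so the network then falls to a better consensus at negligible further cost. Moving to a worse consensus costs order $\ell^q$. The shape of the noise affects only the constants in these two costs, so it cannot change the outcome for large $\ell$.

### 4.2 Noise-driven Selection on Other Topologies

**Theorem 2 (Any local minimizer can be selected).** *Let $F$ be the risk of a problem satisfying Assumption 1. Let $w^\circ\in B$ be a local minimizer with $\nabla^2F(w^\circ)\succ0$, and let $\varepsilon>0$. There are a problem with the same risk $F$ and constants $n_0,C$ such that Assumptions 1 and 2 hold and the following is true.*

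*Let $m\ge1$, $n\ge n_0$ and $\eta\le1/C$. Suppose that*
$$
\text{(I)}\quad 1-\lambda\ge C\eta
\qquad\text{or}\qquad
\text{(II)}\quad \min_kP_{kk}\ge1-\eta/C .
$$
*Then, from any common initial model in $B$,*
$$
\mathbb E|\bar w^t-w^\circ|\le\varepsilon\qquad\text{for all }t\ge e^{Cm/\eta}.
$$
*If the initial model is $w^\circ$, this holds for all $t\ge0$.*

The proof is in Appendix B.3.

**Corollary 3 (The spectral gap does not determine test error).** *Suppose also that $F(w^\circ)>F^*$. There is a problem with risk $F$ on which the following holds for every large $\ell$. Take $m=M^q$, $\eta=a\ell^2/M^2$ and $n\ge n_0$, and let $t\to\infty$ and then $M\to\infty$.*

| Topology | Spectral gap | Expected excess risk |
|---|---|---|
| Fully connected | $1$ | at least $(F(w^\circ)-F^*)/2$ |
| Any well-connected graph | at least $C\eta$ | at least $(F(w^\circ)-F^*)/2$ |
| Grid | $\gamma\sim\pi^2\eta/\ell^2$ | tends to $0$ |
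| $(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top/m$ | the same $\gamma$ | at least $(F(w^\circ)-F^*)/2$ |

*Proof.* Apply Theorem 2 with $\varepsilon=(F(w^\circ)-F^*)/(2\sup|\nabla F|)$. The first two rows are case (I), and the third is Theorem 1. The last is case (II), since $\gamma\le\pi^2\eta/\ell^2\le\eta/C$ for large $\ell$. ∎

**Comparison with existing results.** The stability bounds of Zhu et al. (2022) and Le Bars et al. (2024) control test error minus training error. Corollary 3 concerns the test error itself, and shows that no ranking of topologies by spectral gap is valid for it.

### 4.3 Practical Implications

**Learning rate and topology.** Case (I) also applies to the grid when $\ell$ is small. On one problem and one graph, raising the learning rate by a constant factor therefore changes the selected minimizer from a spurious one to a global one.

**Consensus distance control.** In Theorem 1 the workers nearly agree at any given late time, yet the proof escapes spurious minimizers through rare episodes of strong disagreement. Keeping the consensus distance small at all times, as in case (I), can remove this benefit.

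## 5 Future Works

**Other geometries.** Our argument does not cover rings or tori, where Lemma B.3(b) can fail. It is open which graphs select global minimizers.

**Finite networks.** The proof uses compactness and gives no explicit rate in $M$. Quantitative bounds, and results for degenerate noise, would bring the theory closer to practice.

## 6 Conclusion

We proved that vanilla D-SGD on grids selects global minimizers of general non-convex population risks in the long run. On well-connected topologies, the sampling noise can select any non-degenerate local minimizer. Decentralization therefore changes the implicit bias of SGD, and on grids it makes that bias optimal for the population risk.

## References

- Aronszajn, N. (1957). A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.*
- Azizian, W., Iutzeler, F., Malick, J., Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*.
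- Bergin, J., Lipman, B. (1996). Evolution with state-dependent mutations. *Econometrica*.
- Casten, R., Holland, C. (1978). Instability results for reaction diffusion equations with Neumann boundary conditions. *J. Differential Equations*.
- Davis, D., Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*
- Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Rev. Econ. Stud.*
- Faris, W., Jona-Lasinio, G. (1982). Large fluctuations for a nonlinear heat equation with noise. *J. Phys. A*.
- Freidlin, M., Wentzell, A. (2012). *Random Perturbations of Dynamical Systems*, 3rd ed.
- Jimbo, S., Morita, Y. (1994). Stability of nonconstant steady-state solutions to a Ginzburg–Landau equation in higher space dimensions. *Nonlinear Anal.*
- Koloskova, A., et al. (2020). A unified theory of decentralized SGD with changing topology and local updates. *ICML*.
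- Le Bars, B., et al. (2024). Improved stability and generalization guarantees of the decentralized SGD algorithm. *ICML*.
- Lee, I., Szeidl, A., Valentinyi, A. (2003). Contagion and state dependent mutations. *Advances in Theoretical Economics*.
- Lian, X., et al. (2017). Can decentralized algorithms outperform centralized algorithms? *NeurIPS*.
- Lopes, O. (1996). Radial and nonradial minimizers for some radially symmetric functionals. *Electron. J. Differential Equations*.
- Raginsky, M., Rakhlin, A., Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics. *COLT*.
- Richards, D., Rebeschini, P. (2020). Graph-dependent implicit regularisation for distributed stochastic subgradient descent. *JMLR*.
- Souček, J., Souček, V. (1972). Morse–Sard theorem for real-analytic functions. *Comment. Math. Univ. Carolin.*
- Swenson, B., Kar, S., Poor, H. V., Moura, J. (2019). Annealing for distributed global optimization. *CDC*.
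- Swenson, B., Murray, R., Poor, H. V., Kar, S. (2022). Distributed stochastic gradient descent: nonconvexity, nonsmoothness, and convergence to local minima. *JMLR*.
- Takezawa, Y., Koloskova, A., Stich, S. (2026). Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154.
- Versini, L., Mangold, P., Dieuleveut, A. (2026). Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021.
- Vogels, T., Hendrikx, H., Jaggi, M. (2023). Beyond spectral gap (extended). arXiv:2301.02151.
- Wang, Z., Johansson, M. (2026). Decentralized SGD with controlled disagreement finds flatter minima. arXiv:2602.02899.
- Zhu, T., He, F., Zhang, L., Niu, Z., Song, M., Tao, D. (2022). Topology-aware generalization of decentralized SGD. *ICML*.
- Zhu, T., He, F., Chen, K., Song, M., Tao, D. (2023). Decentralized SGD and average-direction SAM are asymptotically equivalent. *ICML*.

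## A Additional Background

We use the following standard facts.

- **(A1) Ville's inequality.** A nonnegative supermartingale started at $x$ reaches $y$ with probability at most $x/y$.
- **(A2) Change of measure.** If $\mathbb Q(A)\ge1/2$, then $\mathbb P(A)\ge\frac14e^{-2\,\mathrm{KL}(\mathbb Q\|\mathbb P)}$. Also, $\mathrm{KL}\le\chi^2$.
- **(A3) Sard's theorem.** The critical values of a real $C^\infty$ function on a finite-dimensional manifold form a null set.
- **(A4) Discrete Rellich theorem.** Consider step functions on increasingly fine regular partitions of a cube, with bounded $L^2$ norms and bounded discrete Dirichlet energies. A subsequence converges in $L^2$ to a function in $H^1$, whose Dirichlet energy is at most the lower limit of the discrete ones.
- **(A5) Elliptic regularity.** Let $F\in C_c^\infty$. Bounded distributional solutions of $\Delta v=\nabla F(v)$ on a flat torus are smooth, and each $C^j$ norm is bounded in terms of $\sup|v|$.
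- **(A6) Unique continuation** (Aronszajn, 1957). Suppose a vector-valued $\varphi\in H^2_{\rm loc}$ satisfies $|\Delta\varphi|\le C|\varphi|$ on a connected open set. If $\varphi$ vanishes on a nonempty open subset, it vanishes everywhere.

## B Proof

### B.1 Technical lemmas

**Confinement.** There is $s_0>0$ such that $w-s\nabla f(w;z)\in B$ for all $w\in B$ and $0\le s\le s_0$. Indeed, near the sphere $|w-s\nabla f|^2\le|w|^2-s\rho_0+s^2G^2$, and elsewhere the step is too short to exit.

Update (1) is a convex combination of the $w_l^t$, $l\ne k$, and $w_k^t-(\eta/P_{kk})\nabla f$. So all models stay in $B$ if $\eta\le s_0\min_kP_{kk}$. On the grid this holds for large $M$, because $P_{kk}\ge1-2qa$.

For Theorem 1 we may therefore subtract $F^*$ from $f$ and multiply by a smooth cutoff equal to $1$ near $B$. Since $F>F^*$ on the sphere, we can arrange that $F\in C_c^\infty$, $F\ge0$ and $F^*=0$, after enlarging $G$ and $L$.

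**Scaling.** Put
$$
h=\ell/M=\sqrt{\eta/a},\qquad \Omega=[0,\ell]^q,\qquad \beta=\frac1{4G^2\eta h^q}.
$$
We identify $u=(u_k)\in(\mathbb R^d)^m$ with a step function on the cells of side $h$ in $\Omega$. Its $L^2$ norm satisfies $\|u\|^2=h^q\sum_k|u_k|^2$. A *state* is an element of $B^m$.

A function on $\Omega$ is called *smooth* if its extension to $\mathbb R^q$ that is even and $2\ell$-periodic in each coordinate is $C^\infty$. Smooth functions are sampled at cell centers, and they satisfy $(P-I)\psi/\eta=\Delta\psi+O(h^2)$ uniformly, including in boundary cells.

In B.1 and B.2, constants $C$ may depend on $\ell$ but not on $M$. "With high probability" refers to $S$, as $M\to\infty$. For almost-sure statements, we place the samples for all $M$ on one probability space.

Define
$$
\mathcal E(v)=\int_\Omega\tfrac12|\nabla v|^2+F(v),\qquad
\mathcal E_S(v)=\frac{\langle v,(I-P)v\rangle}{2\eta}+h^q\sum_kF_k(v_k),
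$$
$$
V(u)=\min_v\bigl\{\mathcal E_S(v)+L\|u-v\|^2\bigr\}.
$$
The last objective is strongly convex. Call its minimizer $\hat u$, and let $r(u)=\|u-\hat u\|$. Taking $v=0$ and using $\mathcal E_S\ge-G\ell^q$ shows that $|V|$, $r$ and the discrete Dirichlet energy of $\hat u$ are at most $C$ on states.

Let $\mathcal Z$ be the set of states with $r(u)\le\eta^{1/4}$. Let $\mathcal C$ be the set of smooth $B$-valued solutions of $\Delta v=\nabla F(v)$. By (A5), $\mathcal C$ is compact in every $C^j$.

**Lemma B.1 (Lyapunov function).** *For large $M$ and every $S$, one step $u\mapsto u^+$ satisfies $V(u^+)\le V(u)+C\eta$. If $u\notin\mathcal Z$, then*
$$
\mathbb E\bigl[e^{\beta(V(u^+)-V(u))}\mid u,S\bigr]\le e^{-\beta L^2\eta^{3/2}/4}.
$$

*Proof.* Write $D(u)=(\nabla F_k(u_k))_k$. Then $u^+=Pu-\eta D(u)-\eta\xi$, where the $\xi_k$ are independent and centered. Optimality of $\hat u$ means
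$$
(I-P)\hat u/\eta+D(\hat u)=2L(u-\hat u).\tag{2}
$$
Hence $u^+-\hat u=y-\eta\xi$, where
$$
y=(P-2\eta LI)(u-\hat u)-\eta\bigl(D(u)-D(\hat u)\bigr).
$$
The spectrum of $P$ lies in $[1-4qa,1]$, and $1-4qa>-1$. So $\|y\|\le(1-\eta L)r$ for small $\eta$, where $r=r(u)$. Using $\hat u$ as a competitor for $V(u^+)$ gives
$$
V(u^+)-V(u)\le-\eta L^2r^2-2\eta L\langle y,\xi\rangle+4\eta^2LG^2\ell^q .
$$
This proves the first claim. By Hoeffding's lemma,
$$
\mathbb E e^{-2\beta\eta L\langle y,\xi\rangle}\le e^{2\beta^2\eta^2L^2G^2h^qr^2}=e^{\beta\eta L^2r^2/2}.
$$
The second claim follows because $r^2>\sqrt\eta$ outside $\mathcal Z$. ∎

**Lemma B.2 (From the sample to the population).** *Almost surely, the following hold.*

*(a) $\mathcal E_S(\psi)\to\mathcal E(\psi)$ for every smooth $\psi$.*

*(b) Every sequence of states $u^M$, with $M\to\infty$, has a subsequence along which $\hat u^M\to v\in H^1$ in $L^2$ and $\liminf\mathcal E_S(\hat u^M)\ge\mathcal E(v)$.*

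*(c) If moreover $u^M\in\mathcal Z$, then along this subsequence $u^M\to v\in\mathcal C$ and $V(u^M)\to\mathcal E(v)$.*

*Proof.* Fix a dyadic subcube of $\Omega$ and a rational $w$. By Hoeffding's inequality and Borel–Cantelli, the averages of $F_k(w)$ and $\nabla F_k(w)$ over that subcube converge almost surely to $F(w)$ and $\nabla F(w)$. Take the intersection of these countably many events.

All $F_k$ and $\nabla F_k$ are uniformly Lipschitz, and rational dyadic step functions are dense in $L^2$. Therefore, for every sequence $v^M\to v$ in $L^2$,
$$
h^q\sum_kF_k(v_k^M)\to\int F(v),\qquad D(v^M)\rightharpoonup\nabla F(v)\ \text{ weakly}.
$$
This gives (a), and together with (A4) it gives (b).

For (c), we have $r(u^M)\to0$, so $u^M\to v$ and $v$ is $B$-valued. Test (2) against a smooth $\varphi$ and pass to the limit. This yields $\int v\cdot\Delta\varphi=\int\nabla F(v)\cdot\varphi$. The even extension of $v$ thus solves $\Delta v=\nabla F(v)$ on the torus, and $v\in\mathcal C$ by (A5).

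Finally, (b) gives $\liminf V(u^M)\ge\mathcal E(v)$. Using $v$ as a competitor and applying (a) gives the matching upper bound. ∎

**Lemma B.3 (Landscape).**

*(a) The set $\mathcal E(\mathcal C)\subset\mathbb R$ is compact and null.*

*(b) For every non-constant $v\in\mathcal C$ there is a smooth $\varphi$ with*
$$
Q_v(\varphi):=\int_\Omega|\nabla\varphi|^2+\varphi^\top\nabla^2F(v)\varphi<0 .
$$

*Proof.* (a) Work with even periodic functions in $H^j$, where $j>q/2+2$. The functional $\mathcal E$ and the map $\mathcal G(v)=-\Delta v+\nabla F(v)\in H^{j-2}$ are $C^\infty$. Let $\Pi$ be the projection onto the modes of $-\Delta$ with eigenvalue above $2L$. Its kernel is finite-dimensional.

On the range of $\Pi$, the derivative of $\Pi\mathcal G$ is $-\Delta$ plus a compact operator. It is injective because $\|\nabla^2F\|\le L$, and hence invertible. By the implicit function theorem, $\{\Pi\mathcal G=0\}$ is a finite-dimensional smooth manifold near each point of $\mathcal C$. The elements of $\mathcal C$ are critical points of $\mathcal E$ on this manifold. Now use (A3) and the compactness of $\mathcal C$.

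(b) This is the classical argument credited in Section 2. Suppose $Q_v\ge0$ on smooth functions. Then $Q_v\ge0$ on $H^1(\Omega)$, where cosine polynomials are dense.

The function $\varphi=\partial_iv$ solves $\Delta\varphi=\nabla^2F(v)\varphi$. By parity, it vanishes on the two faces normal to $x_i$, and its normal derivative vanishes on the other faces. Integration by parts gives $Q_v(\varphi)=0$.

So $\varphi$ minimizes $Q_v$ on $H^1(\Omega)$, which forces its normal derivative to vanish on every face. In particular, both $\varphi$ and $\partial_i\varphi$ vanish on $\{x_i=0\}$. Extending $\varphi$ by zero across this face and applying (A6) gives $\varphi=0$. This holds for every $i$, so $v$ is constant. ∎

**Biased sampling.** Let $\mathcal K(w)$ be the set of vectors $\mathbb E\nabla f(w;z_I)$, where the index $I\le n_0$ is chosen, possibly at random, after seeing $z_1,\dots,z_{n_0}$. This set is convex and has support function $\vartheta(w,\cdot)$. It therefore contains every $y$ with $\langle v,y\rangle<\vartheta(w,v)$ for all unit $v$.

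Assumption 2(a) gives $\vartheta(w,v)>\langle v,\nabla F(w)\rangle$ on $B$. By continuity and compactness there is $\sigma>0$ such that, for $w$ in a neighborhood $B^+$ of $B$,
$$
\nabla F(w)-g\in\mathcal K(w)\qquad\text{whenever }|g|\le\sigma.\tag{3}
$$

Let $w\in B^+$ and $y=\nabla F(w)-g\in\mathcal K(w)$. A worker can make its sampled gradient at $w$ have mean $y$, averaged over its data and its draw. It picks $n_0$ distinct local indices uniformly and applies the corresponding rule. Each index then has probability at most $n_0/n$, so the $\chi^2$ divergence from uniform sampling is at most $n_0$.

If $|g|<\sigma$, the worker instead uses the rule for $\nabla F(w)-\sigma g/|g|$ with probability $|g|/\sigma$, and samples uniformly otherwise. In both cases, for every sample,
$$
\mathrm{KL}(\text{biased draw}\,\|\,\text{uniform draw})\le n_0|g|^2/\sigma^2.\tag{4}
$$

Call a smooth path $\psi:[0,T]\times\Omega\to B^+$ *admissible* if $\Delta\psi-\partial_t\psi\in\mathcal K(\psi)$ everywhere. Its *action* is
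$$
\mathcal A(\psi)=\int_0^T\!\!\int_\Omega|\partial_t\psi-\Delta\psi+\nabla F(\psi)|^2 .
$$
Set $\kappa=8G^2n_0/\sigma^2$. This constant does not depend on $\ell$.

**Lemma B.4 (Following a path).** *For each admissible $\psi$ and each $\delta>0$ there is $\rho>0$ such that the following holds with high probability. From every state with $\|u-\psi_0\|<\rho$, D-SGD has $V\le\mathcal E(\psi_T)+\delta$ after $\lfloor T/\eta\rfloor$ steps with probability at least $e^{-\beta(\kappa\mathcal A(\psi)+o(1))}$.*

*Proof.* Let $\psi^t$ and $y^t$ be the samples of $\psi$ and $\Delta\psi-\partial_t\psi$ at time $\eta t$, and let $N=\lfloor T/\eta\rfloor$. Under a new law $\mathbb Q$, worker $k$ at step $t$ uses the biased draw for the point $\psi^t_k$ and the mean $y_k^t$. These draws do not depend on the iterates. By (4),
$$
2\,\mathrm{KL}(\mathbb Q\|\mathbb P)\le\beta\bigl(\kappa\mathcal A(\psi)+o(1)\bigr).
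$$

Put $\zeta_k^t=\nabla f(\psi_k^t;Z_{k,t})-y_k^t$. Over the joint randomness of $S$ and $\mathbb Q$, these vectors are bounded, centered and independent across $k$. Hence
$$
\mathbb E\|P^j\zeta^t\|^2\le\frac Cm\operatorname{tr}P^{2j}\le C\bigl((j+1)^{-1/2}+M^{-1}\bigr).
$$
The last bound follows from the eigenvalues $1-2a\sum_{i\le q}(1-\cos(\pi k_i/M))$, where $0\le k_i<M$. Thus $Y_t=\eta\sum_{s<t}\|P^{t-1-s}\zeta^s\|$ satisfies $\max_{t\le N}\mathbb EY_t\to0$.

Since $\psi^{t+1}=P\psi^t-\eta y^t+O(\eta^2)$, the error $e_t=\|u^t-\psi^t\|$ obeys
$$
e_t\le e_0+O(\eta)+Y_t+\eta L\sum_{s<t}e_s .
$$
Gronwall's inequality gives $e_N\le e^{LT}(\rho+o(1))+Y$, where $Y=Y_N+\eta Le^{LT}\sum_{s<N}Y_s$. The variable $Y$ does not depend on the initial state, and $\mathbb EY\to0$. So with high probability $\mathbb Q(Y\le\rho\mid S)\ge1/2$.

On the event $Y\le\rho$, Lemma B.2(a) gives
$$
V(u^N)\le\mathcal E(\psi_T)+L(e^{LT}+1)^2\rho^2+o(1).
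$$
Choose $\rho$ small and apply (A2). ∎

Let $\nu$ be the number of positive critical values of $F$ in $B$, and let $F_1$ be the smallest of them. If $\nu=0$, set $F_1=1$.

**Lemma B.5 (Escape through a corner).** *There are $A$ and $\ell_1$, independent of $\ell$, with the following property. If $\ell\ge\ell_1$ and $c\in B$ is a critical point with $F(c)>0$, then some admissible path satisfies*
$$
\psi_0\equiv c,\qquad \mathcal E(\psi_T)\le\mathcal E(c)-1,\qquad \mathcal A(\psi)\le A .
$$

*Proof.* The set $U$ avoids the boundary of $B$ and is open. Fix a global minimizer $w^*$, which is a critical point. Cover the critical set by finitely many closed balls in its component of $U$, and join their centers to $w^*$ by polygonal paths in $U$. Let $\Gamma\subset U$ be the resulting compact set.

Each critical point $c$ is joined to $w^*$ by a smooth curve $\gamma_c:[0,1]\to\Gamma$ that comes to rest at each corner. The first two derivatives of $\gamma_c$ are bounded uniformly in $c$. By compactness, the sets $\mathcal K(w)$, $w\in\Gamma$, contain a common ball around $0$.

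Choose $\theta\in(0,1)$ with $G((1+\theta)^q-1)\le F_1/2$. Let $\chi:\mathbb R^q\to[0,1]$ be $C^\infty$, even in each coordinate, equal to $1$ on $[-1,1]^q$, and supported in $[-1-\theta,1+\theta]^q$. For $\ell\ge2b$, define
$$
\psi(t,x)=\gamma_c\bigl(\tfrac tb\,\chi(x/b)\bigr),\qquad 0\le t\le b .
$$
Then $|\partial_t\psi|+|\Delta\psi|=O(1/b)$, so $\psi$ is admissible for large $b$. The integrand of the action is bounded and vanishes outside $[0,2b]^q$, so $\mathcal A(\psi)=O(b^{q+1})$. Also,
$$
\mathcal E(\psi_b)-\mathcal E(c)\le-F_1b^q/2+O(b^{q-2}).
$$
The implied constants do not depend on $\ell$ or $c$. Fix $b$ large and take $\ell_1=2b$. ∎

### B.2 Global optimality on grids

Assume $\ell\ge\ell_1$ and put $K_0=\kappa A\nu$. This constant does not depend on $\ell$.

**Lemma B.6 (Descent).** *Let $\varepsilon,\varepsilon'>0$. With high probability, D-SGD started from any state $u$ hits $\{V\le\varepsilon\}$ within $\eta^{-3}$ steps with probability at least $e^{-\beta(K_0+\varepsilon')}$. If $V(u)\le F_1\ell^q-1$, this probability is at least $e^{-\beta\varepsilon'}$.*

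*Proof.* We first choose finitely many paths, independently of $S$ and $M$.

*Corner moves.* For each constant $c\in\mathcal C$ with $F(c)>0$, take the path of Lemma B.5. Let $\rho_c$ be the radius given by Lemma B.4 with tolerance $1/4$. These constants form a compact set, so finitely many of the relatively open sets
$$
\{v\in\mathcal C:\|v-c\|<\rho_c,\ |\mathcal E(v)-\mathcal E(c)|<1/4\}
$$
cover them. Call the union $\mathcal N$.

*Saddle moves.* The set $\mathcal C_1=\{v\in\mathcal C\setminus\mathcal N:\mathcal E(v)\ge\varepsilon\}$ is compact and contains no constant. By Lemma B.3(b), compactness and scaling, there is a finite family of smooth functions such that each $v\in\mathcal C_1$ has $Q_v(\varphi)\le-10$ for some member $\varphi$.

Consider $\psi_t=v+t\sqrt\delta\,\varphi$ for $0\le t\le1$. Its residual $\partial_t\psi-\Delta\psi+\nabla F(\psi)$ is $O(\sqrt\delta)$, uniformly over $\mathcal C_1$. For all small $\delta\le1/4$, the path is therefore admissible by (3), and Taylor's theorem gives
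$$
\mathcal A(\psi)\le C_1\delta,\qquad \mathcal E(\psi_1)\le\mathcal E(v)-4\delta ,
$$
with $C_1$ independent of $\delta$.

Let $\omega(\delta)$ be the measure of the $2\delta$-neighborhood of $\mathcal E(\mathcal C)$. By Lemma B.3(a), we can fix $\delta$ so that $\kappa C_1\omega(\delta)\le\varepsilon'/2$. Let $\rho_v$ be the radius given by Lemma B.4 with tolerance $\delta$. Cover $\mathcal C_1$ by finitely many sets
$$
\{v'\in\mathcal C:\|v'-v\|<\rho_v,\ |\mathcal E(v')-\mathcal E(v)|<\delta\}.
$$

With high probability, Lemma B.4 holds for all the chosen paths. Moreover, every $u\in\mathcal Z$ with $V(u)>\varepsilon$ then satisfies one of the following:

- $\|u-c\|<\rho_c$ and $|V(u)-\mathcal E(c)|<1/4$ for a chosen constant $c$;
- $\|u-v\|<\rho_v$ and $|V(u)-\mathcal E(v)|<\delta$ for a chosen $v\in\mathcal C_1$.

Indeed, by Lemma B.2(c), a sequence of exceptions would have a limit point in $\mathcal N\cup\mathcal C_1$, and this limit lies in one of the covering sets.

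*Free runs.* By Lemma B.1 and Jensen's inequality, $V$ decreases in expectation by at least $L^2\eta^{3/2}/4$ per step outside $\mathcal Z$. Since $V$ is bounded, the expected hitting time of $\mathcal Z$ is $O(\eta^{-3/2})$. By (A1), $V$ gains more than $\delta$ by that time with probability at most $e^{-\beta\delta}$. So, with probability at least $1/2$, the chain hits $\mathcal Z$ within $\eta^{-2}$ steps and gains at most $\delta$.

*Counting the moves.* Alternate free runs with the applicable moves until $V\le\varepsilon$. Suppose that all of them succeed, and let $V_i$ be the value after the $i$-th free run.

A saddle move at $v$ gives $V_{i+1}\le\mathcal E(v)-2\delta\le V_i-\delta$. A corner move at $c$ gives $V_{i+1}\le\mathcal E(c)-1/2\le V_i-\delta$, so no corner move at the same critical value can occur later. There are thus at most $\nu$ corner moves. There are none if the initial value is at most $F_1\ell^q-1$, since $\mathcal E(c)\ge F_1\ell^q$.

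The values $V_i$ at saddle moves are $\delta$-separated and lie within $\delta$ of $\mathcal E(\mathcal C)$. There are therefore at most $\omega(\delta)/\delta$ saddle moves, with total action at most $C_1\omega(\delta)$.

The number of moves is bounded independently of $M$, and the total duration is $O(\eta^{-2})$. Multiplying the conditional success probabilities, by the strong Markov property, proves both bounds. ∎

**Lemma B.7 (Ascent).** *For any $x<y$ there is an integer $J$ such that, with high probability, the following holds for all integers $W\ge1$. From any state with $V\le x$, D-SGD reaches $\{V\ge y\}$ within $W$ steps with probability at most $W^Je^{-\beta(y-x)/2}$.*

*Proof.* By Lemma B.3(a), there are disjoint closed intervals $I_1<\dots<I_J$ in $(x,y)\setminus\mathcal E(\mathcal C)$ with total length greater than $(y-x)/2$. By Lemma B.2(c), with high probability no state in $\mathcal Z$ has its value of $V$ in these intervals.

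To reach $y$, the chain must cross the intervals in order. Upward jumps are at most $C\eta$. So there are times $t_1<\dots<t_J\le W$ such that $V$ lies in $I_j$ within $C\eta$ of its lower end at time $t_j$, and then leaves $I_j$ upward, no later than $t_{j+1}$ if $j<J$.

By Lemma B.1 and (A1), each such crossing has conditional probability at most $e^{-\beta(|I_j|-C\eta)}$. Multiply these bounds and sum over the at most $W^J$ choices of times. ∎

***Proof of Theorem 1.*** Put $b=2K_0+7$, and choose $\ell_0\ge\ell_1$ with $F_1\ell_0^q-1\ge b$. Fix $\ell\ge\ell_0$ and $\varepsilon\in(0,1)$. Let $J$ be valid in Lemma B.7 for both pairs $(\varepsilon,2\varepsilon)$ and $(\varepsilon,b)$. Set
$$
\varepsilon'=\frac{\varepsilon}{8(J+1)},\qquad
W_1=\lceil e^{\beta(K_0+2)}\rceil,\qquad
W_2=\lceil e^{2\beta\varepsilon'}\rceil .
$$
Condition on a sample for which Lemmas B.6 and B.7 hold. Note that powers of $1/\eta$ are $e^{o(\beta)}$.

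Fix $t\ge W_1$. If $V(u^t)\ge2\varepsilon$, then one of the following four events occurs, according to the last visit to $\{V\le\varepsilon\}$ before time $t$.

1. There is no visit in $[t-W_1,t]$. Apply Lemma B.6 to consecutive blocks of $\lceil\eta^{-3}\rceil$ steps. The probability of this event is at most $\exp(-e^{\beta})$ for large $M$.

2. After a visit at some time in $[t-W_2,t)$, the value $2\varepsilon$ is reached within $W_2$ steps. By Lemma B.7, this has probability at most $W_2^{J+1}e^{-\beta\varepsilon/2}=O(e^{-\beta\varepsilon/4})$.

3. After a visit at some time in $[t-W_1,t-W_2)$, the value $b$ is reached within $W_2$ steps. By Lemma B.7, this has probability at most $W_1W_2^Je^{-\beta(K_0+3)}=O(e^{-\beta/2})$.

4. After a visit at some time in $[t-W_1,t-W_2)$, the value of $V$ stays in $(\varepsilon,b)$ for the next $W_2$ steps. By the second bound in Lemma B.6, this has probability at most $W_1\exp(-e^{\beta\varepsilon'/2})$.

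All four bounds tend to zero, uniformly in $t\ge W_1$ and in the initial state.

It remains to interpret the event $V<2\varepsilon$. Take any states $u^M$ with this property, and a subsequential limit $v$ from Lemma B.2(b). Then
$$
\mathcal E(v)+L\limsup\|u^M-v\|^2\le2\varepsilon .
$$
Since $F\ge0$, both $\int|\nabla v|^2$ and $\int F(v)$ are $O(\varepsilon)$. Poincaré's inequality gives $\|v-\bar v\|\le C\sqrt\varepsilon$, where a bar denotes the spatial mean. As $F$ is Lipschitz,
$$
\limsup\bigl(F(\bar u^M)+\|u^M-\bar u^M\|^2\bigr)\le C\sqrt\varepsilon .
$$
The quantity inside the expectation in Theorem 1 is bounded, so the upper limit in the theorem is at most $C\sqrt\varepsilon$. Now let $\varepsilon\to0$.

Finally, $W_1\le\exp(K\eta^{-1-q/2})$ with $K=(K_0+3)a^{q/2}/(4G^2)$, which depends on neither $\ell$ nor $\varepsilon$. ∎

### B.3 Noise-driven selection

***Proof of Theorem 2.***

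*The problem.* Choose $R'<R$ such that $\langle w,\nabla F(w)\rangle\ge\rho_0/2$ for $R'\le|w|\le R$. Let $B'$ be the closed ball of radius $R'$. Its interior contains all critical points in $B$.

Choose $\alpha>0$ and $0<\rho\le\varepsilon/8$ such that the ball of radius $7\rho$ around $w^\circ$ lies in $B'$, and $\nabla^2F\succeq\alpha I$ on that ball. Put $H=\sqrt d\,(1+\sup|\nabla F|)$. Take $g_1,g_2,g_3\in C_c^\infty(\mathbb R^d)$ as follows.

- Near $B$, the function $g_1$ equals a positive constant that is at most $\min\{\alpha\rho,\rho_0/(2R)\}$.
- The function $g_3$ equals $H$ near $B'$ and is supported in the interior of $B$.
- The function $g_2$ vanishes for $|w-w^\circ|\le5\rho$ and equals $g_3$ for $|w-w^\circ|\ge6\rho$.

An example is a pair $z=(j,e)$. The vector $e$ is uniform on the $2d$ signed coordinate vectors. Independently, the type $j$ equals $3$ with probability $\delta\le1/2$, and is otherwise uniform on $\{1,2\}$. Define
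$$
f(w;z)=F(w)+g_j(w)\langle e,w\rangle .
$$
The risk is $F$, and Assumption 1 holds with new constants $G,L$ that do not depend on $\delta$. Examples of type 1 give Assumption 2(a). Examples of type 3 give $B'\subset U$ once $n_0$ is large, and hence Assumption 2(b). We will choose $\delta$ small, then $n_0$ large, and then $C$ large.

*Reduction to one process.* In case (I), let the *group* consist of all workers. In case (II), let it be any single worker. Let $\mu$ be its size and $X_t$ its average model. Then
$$
X_{t+1}=X_t-\frac\eta\mu\sum_{k\in\text{group}}\nabla f(X_t;Z_{k,t})+\eta b_t,
\qquad |b_t|\le\frac{\max\{LG,2R\}}C .\tag{5}
$$
In case (I) this holds because the root-mean-square disagreement is at most $\eta G/(1-\lambda)$. In case (II) it holds because all models stay in $B$ and gossip moves each by at most $2R\eta/C$. For large $C$, the confinement argument applied to (5) gives $X_t\in B$ in both cases.

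Call a worker *typical* if the empirical frequency of every example is within a factor $2$ of its probability. For $n_0$ large, Markov's inequality shows that at most a fraction $\delta$ of the group is atypical, with probability at least $1-\varepsilon/(8R)$. Condition on this event.

*Return.* From any point of $B$, follow gradient flow until reaching $B'$. Then move toward $w^\circ$ at unit speed until within distance $7\rho$. Then follow gradient flow until within distance $\rho$. The duration is at most some $T$ independent of $\delta$.

Along this curve, the negative velocity is a mean of sample gradients of types 1 and 2. On the gradient-flow parts, use type 1 with uniform $e$. On the straight part, use type 2, since the convex hull of the vectors $\nabla F+He$ contains the unit ball.

Let typical workers sample from these laws, and let the others sample as usual. Each draw costs at most $\log(16d)$ in KL divergence. The accumulated sampling error in (5) is a martingale with variance $O(\eta)$. By Doob's and Gronwall's inequalities, with probability at least $1/2$ under the new law, $X$ follows the curve within distance
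$$
e^{LT}\bigl(T\sup_t|b_t|+2GT\delta+O(\eta^{1/4})\bigr).
$$
This is at most $\rho$ for small $\delta$ and large $C$. By (A2), from any reachable state, $X$ comes within $2\rho$ of $w^\circ$ in at most $T/\eta$ steps with probability at least $e^{-K_1\mu/\eta}$. The constant $K_1$ does not depend on $\delta$.

*Escape.* Let $D_t=|X_t-w^\circ|$, and let $N_t$ count the group's draws of type 3 at step $t$. When $3\rho\le D_t\le4\rho$ and $C$ is large, strong convexity and (5) give
$$
D_{t+1}\le D_t-\eta\alpha\rho+\eta HN_t/\mu .
$$
The average frequency of type 3 in the group is at most $3\delta$. With $\theta=\log(1/\delta)$, this gives $\mathbb Ee^{\theta N_t}\le e^{3\mu}$. So $\exp(\theta\mu D_t/(\eta H))$ is a supermartingale in the annulus, provided that $\theta\alpha\rho\ge3H$.

For small $\eta$, every outward crossing of the annulus starts with $D_t\in[3\rho,3.5\rho]$. By (A1), a crossing starts at a given time with probability at most $e^{-\theta\rho\mu/(2\eta H)}$. Choose $\delta$ so small that this is at most $e^{-(K_1+3)\mu/\eta}$.

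*Conclusion.* Put $W=\lceil e^{(K_1+1)\mu/\eta}\rceil$ and let $t\ge W$. If $D_t>4\rho$, then the last $W$ steps either contain no return or contain an outward crossing. By the two estimates above, this has probability at most $\varepsilon/(8R)$ for small $\eta$, uniformly in $\mu\ge1$. If $X_0=w^\circ$ and $t<W$, only the second alternative is possible, and the same bound holds.

Including the exceptional samples,
$$
\mathbb E|X_t-w^\circ|\le4\rho+2R\cdot\frac{\varepsilon}{4R}\le\varepsilon .
$$
In case (I), $X_t=\bar w^t$. In case (II), average this bound over the workers. Finally, $W\le e^{Cm/\eta}$ for $C\ge K_1+2$. ∎
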